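\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Overdamping the Beam Equation by Linear Quadratic Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Linear Quadratic Regulator (LQR) of an undamped hinged beam with one boundary moment, when the position and velocity of every mode are weighted separately. We give explicit unbounded weights for which the optimal closed loop is well posed in the energy space and has only real eigenvalues. This requires exact tuning. Unless the velocity weight of the $n^{th}$ mode is, on average, asymptotic to $4\pi^2n$ times the control weight, infinitely many closed loop eigenvalues satisfy $|\Re\mu|\le(\frac12+o(1))|\mu|^{1/2}\log|\mu|$. The constant $\frac12$ is sharp.
\end{abstract}

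\maketitle

\section{Introduction}
An undamped beam has infinitely many oscillating modes. We ask whether an LQR that acts through one boundary moment can overdamp all of them, that is, make every closed loop eigenvalue real. It can, but only at one asymptotic ratio between the velocity weights and the control weight. We find this ratio from the zeros of the Popov function, and then we construct the weights and the optimal feedback explicitly.

The link between an LQR and the factorization of its Popov function is classical, see Kalman \cite{Ka}. Infinite dimensional versions are due to Callier and Winkin \cite{CW} and Weiss and Weiss \cite{WW}, among others. Est\'evez and Yakubovich \cite{EY} used the zeros of this function to bound the closed loop eigenvalues of finite dimensional conservative systems. Hastir and Jacob \cite{HJ} solved the LQR for energy preserving systems when the input and its conjugate output are weighted, and applied this to a beam.

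Strong damping of the high modes has also been obtained without a criterion. The nondissipative shear force feedback of Luo and Guo \cite{LG} puts the eigenvalues of a beam along parabolas, see Guiver and Opmeer \cite{GO}. Semigroup generation and smoothing for such feedbacks were studied by Guo, Wang and Yung \cite{GWY} and Belinskiy and Lasiecka \cite{BL}. At one exceptional gain the characteristic equation of that model becomes $\cosh\sqrt{2s}=-1$, whose roots are real. So a real spectrum under boundary feedback is not in itself new. We know of no earlier result in which it comes from an LQR with modal weights, or which identifies the weights needed for it.

Our starting point is the paper of Krener \cite{Kr21}. He weights each spatial frequency separately, solves a two dimensional LQR for each one, and observes that the resulting damping can increase with the frequency. These two dimensional problems leave out the terms $\sin m\pi x_1\sin n\pi x_2$, $m\ne n$, in the quadratic part of his Riccati PDE. In \cite{Kr25} he keeps such terms and uses the decoupled solution to start an iteration. We keep the coupling, and it changes the answer. With control weight $R$, velocity weight $q_n$ and no position weight, the $n^{th}$ two dimensional problem has real eigenvalues exactly when $q_n\ge4\pi^2Rn^2$. We shall see that such weights do not overdamp the beam, while certain weights with $q_n\sim4\pi^2Rn$ do.

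In this paper the beam has no internal damping and the weights satisfy (\ref{adm}) below. Theorem \ref{T1} shows that the condition $\sum_{n\le N}q_n\sim2\pi^2RN^2$ is necessary for the damping to pass a logarithmic barrier. Theorem \ref{T2} shows that the barrier is sharp, and gives critical weights with any limiting damping ratio in $(0,1]$. Theorem \ref{T3} solves the LQR, for all initial states of finite energy, for one family of weights whose spectrum is entirely real.

\section{Boundary Control of the Beam with Modal Weights}
The system is
\begin{gather*}
f_{tt}(x,t)=-f_{xxxx}(x,t),\qquad 0<x<1,\\
f(0,t)=f(1,t)=f_{xx}(0,t)=0,\qquad f_{xx}(1,t)=u(t).
\end{gather*}
Put $k_n=n\pi$, $\omega_n=k_n^2$ and $f_n(t)=\int_0^1f(x,t)\sin k_nx\,dx$. Integration by parts shows that $y_n=(-1)^nf_n/k_n$ satisfies
\begin{equation}\label{dyn}
\ddot y_n+\omega_n^2y_n=u,\qquad n=1,2,\ldots
\end{equation}
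A \emph{trajectory} is a complex valued solution $(u,y_1,y_2,\ldots)$ of (\ref{dyn}) on $[0,\infty)$ with $u\in L^2_{loc}$. The criterion is
\begin{equation}\label{crit}
J=\int_0^\infty\Big(R|u|^2+\sum_{n=1}^\infty\big(p_n|f_n|^2+q_n|\dot f_n|^2\big)\Big)dt.
\end{equation}
This is the criterion of \cite{Kr21} with $Q^{n,n}=\operatorname{diag}(p_n,q_n)$, except that we allow the weights to grow. Throughout we assume
\begin{equation}\label{adm}
R>0,\qquad p_n,q_n\ge0,\qquad p_n+q_n>0,\qquad \sum_n\frac{p_n+q_n}{n^6}<\infty.
\end{equation}
If this sum diverged, then by Plancherel's theorem every nonzero trajectory from rest would have infinite cost, and there would be nothing to optimize.

The trajectories of finite cost form a Hilbert space with norm $\sqrt J$, on which the initial values of each mode are continuous. Such a trajectory is \emph{optimal} if it has the least cost for its initial state. Equivalently, it is orthogonal to all trajectories of finite cost that start from rest. We call $\mu$ a \emph{closed loop eigenvalue} if some nonzero optimal trajectory is $e^{\mu t}$ times a constant vector.

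The weights of $y_n$ and $\dot y_n$ are $A_n=k_n^2p_n$ and $B_n=k_n^2q_n$. Define the Popov function $\Phi$ and a companion $\Psi$ by
\begin{equation}\label{pop}
\Phi(s)=R+\sum_n\frac{A_n-B_ns^2}{(s^2+\omega_n^2)^2},\qquad
\Psi(s)=R+\sum_n\frac{A_n+B_ns^2}{(s^2+\omega_n^2)^2}.
\end{equation}
For real $s$ we have $\Psi(s)\le C(1+s^2)$. Here and below $C$ and $c$ are positive constants, and $\asymp$ means that the ratio of the two sides lies between two of them.

We often write $s=ik^2$ and $k=\xi+i\eta$. The sector $0\le\arg k\le\pi/4$ corresponds to the second quadrant of the $s$ plane, and $\Re s=-2\xi\eta$. The open loop characteristic function is
\begin{equation}\label{E}
E(s)=\prod_n\Big(1+\frac{s^2}{\omega_n^2}\Big)=\frac{\sin k\sinh k}{k^2}=\frac{\cosh\sqrt{2s}-\cos\sqrt{2s}}{2s}.
\end{equation}
Let $\Gamma_m$ be the circle $|k|=(m+\frac12)\pi$. On these circles $|\sin k|\asymp e^{|\eta|}$, $|\sinh k|\asymp e^{|\xi|}$ and $|s^2+\omega_n^2|\ge c(|s|^2+\omega_n^2)/|k|$. Hence
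\begin{equation}\label{circ}
|\Phi(s)|\le C|s|\Psi(|s|)\qquad\text{on }\Gamma_m.
\end{equation}
So $\Phi E^2$ is an even real entire function of order at most $\frac12$. It is positive on the imaginary axis. Let $\mu_j$ be its zeros in the left half plane, listed with multiplicity in order of modulus. Hadamard's theorem gives
\begin{equation}\label{fac}
\Phi(s)=\Phi(0)\frac{D(s)D(-s)}{E(s)^2},\qquad D(s)=\prod_j\Big(1-\frac s{\mu_j}\Big).
\end{equation}
Set $W=\sqrt{\Phi(0)}\,D/E$, so that $|W(i\omega)|^2=\Phi(i\omega)\ge R$.

If $\Re\mu\le0$, then in the right half plane $\log|1-s/\mu|$ is the Poisson integral of its boundary values. These have norm $O(|\mu|^{-3/4})$ in $L^1(d\omega/(1+\omega^2))$, so we may sum over the zeros of $D$ or $E$. Thus $\log|D|$ and $\log|W|$ are also the Poisson integrals of their boundary values. In particular $|W|^2\ge R$ in the right half plane.

We now identify the closed loop eigenvalues. A nonzero exponential trajectory has finite cost exactly when $\Re\mu<0$, and then it is a multiple of
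\[
u=e^{\mu t},\qquad y_n=\frac{e^{\mu t}}{\mu^2+\omega_n^2}.
\]
A trajectory from rest with control $v$ has Laplace transforms $\hat y_n=\hat v/(s^2+\omega_n^2)$. If it has finite cost, its inner product with the exponential trajectory is therefore $\Phi(-\bar\mu)\hat v(-\bar\mu)$. One such trajectory is given by $\hat v=1/((1+s)W)$. Indeed $1/W$ is bounded and analytic in the closed right half plane and vanishes at $\pm i\omega_n$. So $\hat v$, $\hat y_n$ and $s\hat y_n$ lie in the Hardy space $\mathcal H^2$, and the cost is $\frac1{2\pi}\int\Phi|\hat v|^2d\omega=\frac12$. This $\hat v$ has no zeros in the open right half plane. We conclude that \emph{the closed loop eigenvalues are exactly the $\mu_j$}.

\section{The Critical Weight}
Our plan is to show that strong damping forces $\Phi(s)\to0$ as $s\to+\infty$. We first prove that
\begin{equation}\label{Wb}
R\le W(s)^2\le Cs^{1/2}\Psi(s),\qquad s\ge1.
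\end{equation}
Only the upper bound is left. Fix $s\ge1$ and let $\psi_n$ be the $n^{th}$ term of the series for $\Psi(s)$. In this paragraph we write $\omega=k^2=s\tau$ with $k>0$. Then $A_n+B_n\omega^2\le(1+\tau^2)(A_n+B_ns^2)$ and
\[
\frac{s^2+\omega_n^2}{|\omega^2-\omega_n^2|}\le1+\frac{s^2+\omega^2}{k^3|k-k_n|}
=1+\frac{s^{1/2}(1+\tau^2)}{\tau^{3/2}|k-k_n|}.
\]
With $\chi=\tau^3(1+\tau^2)^{-3}\sin^2k$ it follows that
\[
\chi\,\Phi(i\omega)\le2\Psi(s)+2s\sum_n\psi_n\frac{\sin^2k}{(k-k_n)^2}.
\]
The Poisson measure of $s$, folded onto $\omega>0$, is
\[
dP=\frac2\pi\frac{d\tau}{1+\tau^2}=\frac4\pi\frac{sk\,dk}{s^2+k^4}.
\]
Its density in $k$ is unimodal and at most $\frac4\pi s^{-1/2}$. Since $\int_{\mathbb R}k^{-2}\sin^2k\,dk=\pi$, we get $\int\chi\Phi\,dP\le10s^{1/2}\Psi(s)$. By unimodality, the maxima of the density on the intervals $[n\pi,(n+1)\pi]$ have a sum that is bounded uniformly in $s\ge1$. Hence $\int\log\sin^2k\,dP\ge-C$, and so $\int\log\chi\,dP\ge-C$. Jensen's inequality yields
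\[
2\log W(s)=\int\log\Phi\,dP\le\log\int\chi\Phi\,dP+C,
\]
which proves (\ref{Wb}). From (\ref{E}) and (\ref{Wb}) we obtain
\begin{equation}\label{Dg}
\log D(s)=\sqrt{2s}+O(\log s),\qquad s\to+\infty.
\end{equation}
In particular there are infinitely many closed loop eigenvalues.

Put $r_j=|\mu_j|$ and $\delta_j=-\Re\mu_j$, and define
\[
\gamma=\liminf_{j\to\infty}\frac{\delta_j}{r_j^{1/2}\log r_j},\qquad
S(s)=\sum_j\frac{2s\delta_j}{s^2+r_j^2}\quad(s>0).
\]
We have $|s\mp\mu_j|^2=s^2+r_j^2\pm2s\delta_j$, and $(1-x)/(1+x)\le e^{-2x}$ for $0\le x\le1$. Therefore
\begin{gather}
|\Phi(s)|=W(s)^2\,\frac{|D(-s)|}{D(s)}\le Cs^{1/2}e^{-S(s)}\Psi(s),\qquad s\ge1,\label{small}\\
0\le\log D(s)-\frac12\sum_j\log\Big(1+\frac{s^2}{r_j^2}\Big)\le\frac12S(s).\label{mod}
\end{gather}

We claim that
\begin{equation}\label{Sg}
\liminf_{s\to\infty}\frac{S(s)}{\log s}\ge\gamma.
\end{equation}
Otherwise there are numbers $0<\gamma_1<\gamma_2<\gamma$ and $s_m\to\infty$ with $S(s_m)\le\gamma_1\log s_m$. For fixed $\lambda>0$ we have $S(\lambda s_m)\le\max(\lambda,1/\lambda)S(s_m)=O(\log s_m)$. Let
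\[
\rho_m(r)=s_m^{-1/2}\,\#\{j:r_j\le rs_m\}.
\]
Applying (\ref{Dg}) and (\ref{mod}) at $\lambda s_m$ gives
\[
\int_0^\infty\frac{\lambda^2\rho_m(r)}{r(r^2+\lambda^2)}\,dr\ \longrightarrow\ \sqrt{2\lambda}
=\int_0^\infty\frac{\lambda^2\cdot\frac2\pi r^{1/2}}{r(r^2+\lambda^2)}\,dr.
\]
The functions $(1+r^2)/(\lambda^2+r^2)$ span a dense subspace of $C[0,\infty]$. So the finite positive measures $\rho_m(r)\,dr/(r(1+r^2))$ converge weakly to $\frac2\pi r^{1/2}dr/(r(1+r^2))$. Each $\rho_m$ is nondecreasing, so $\rho_m(r)\to\frac2\pi r^{1/2}$ for every $r>0$. For fixed $0<\varepsilon<1$ and large $m$, the definition of $\gamma$ gives
\[
S(s_m)\ge\gamma_2\log(\varepsilon s_m)\int_\varepsilon^{1/\varepsilon}\frac{2r^{1/2}}{1+r^2}\,d\rho_m(r).
\]
The integral tends to $\frac2\pi\int_\varepsilon^{1/\varepsilon}dr/(1+r^2)$, which is close to $1$ when $\varepsilon$ is small. This contradicts $\gamma_1<\gamma_2$ and proves (\ref{Sg}).

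Suppose now that $\gamma>\frac12$. Then (\ref{small}) and (\ref{Sg}) give $\Phi(s)=o(\Psi(s))$ as $s\to+\infty$. On the other hand, by dominated convergence,
\[
\Phi(s)+\Psi(s)=2R+2\sum_n\frac{A_n}{(s^2+\omega_n^2)^2}\to2R.
\]
So $\Psi(s)\to2R$ and $\Phi(s)\to0$, which means that
\begin{equation}\label{st}
\sum_n\frac{B_n}{(s^2+\omega_n^2)^2}\sim\frac R{s^2}.
\end{equation}
The Tauberian theorem for the Stieltjes transform \cite[Theorem 1.7.4]{BGT} says that a positive measure $\beta$ on $[0,\infty)$ satisfies $\int(Y+x)^{-2}d\beta(x)\sim R/Y$ as $Y\to\infty$ if and only if $\beta[0,Y]\sim RY$. Thus (\ref{st}) is equivalent to $\sum_{n\le N}B_n\sim R\pi^4N^4$. Since $B_n=\pi^2n^2q_n$, summation by parts gives the following result.

\begin{theorem}\label{T1}
Assume (\ref{adm}). If the closed loop eigenvalues satisfy
\[
\liminf_{j\to\infty}\frac{|\Re\mu_j|}{|\mu_j|^{1/2}\log|\mu_j|}>\frac12,
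\]
then
\begin{equation}\label{critical}
\sum_{n\le N}q_n\sim2\pi^2RN^2\qquad\text{as }N\to\infty.
\end{equation}
In particular (\ref{critical}) holds if all but finitely many $\mu_j$ are real, or if the damping ratios $|\Re\mu_j|/|\mu_j|$ are bounded away from zero.
\end{theorem}

The position weights do not appear in (\ref{critical}), so no choice of them can make up for mistuned velocity weights. Velocity weights that are too large are excluded as well as those that are too small.

\section{Weights That Overdamp the Beam}
We now choose the Popov function first and read the weights from its poles. For $\frac12<b<1$ let
\begin{gather*}
F_0=\frac\pi8\,\frac{k(\sinh2k-\sin2k)}{\sin^2k\,\sinh^2k},\\
F_1=\frac1{\sin^2k}-\frac1{\sinh^2k},\qquad
F_2=\frac{\sin^2bk\,\sinh^2bk}{\sin^2k\,\sinh^2k}.
\end{gather*}
Each is unchanged by $k\mapsto ik$ and is regular at $k=0$. So each is an even meromorphic function of $s$ with poles only at $\pm i\omega_n$. Each is $O(|k|)$ on the circles $\Gamma_m$ and tends to zero as $s\to\pm\infty$, that is, along $\arg k=\pi/4$.

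Let $F=R(F_0+aF_1+\varepsilon F_2)$ with $a,\varepsilon\ge0$, and put $h=F\sin^2k$. Near $k_n$ we have $F=h(k)(k-k_n)^{-2}+O(1)$. The $n^{th}$ term of $\Phi$ is $(A_n+B_nk^4)/(k^4-k_n^4)^2$. The two principal parts agree if and only if
\begin{equation}\label{AB}
A_n=4k_n^6\big(h(k_n)-k_nh'(k_n)\big),\qquad B_n=4k_n^2\big(3h(k_n)+k_nh'(k_n)\big).
\end{equation}
These formulas are linear in $F$. The function $F_0$ contributes the positive numbers
\[
A_n=\frac{2\pi k_n^8}{\sinh^2k_n},\qquad B_n=\frac{2\pi k_n^3(\sinh2k_n-k_n)}{\sinh^2k_n}.
\]
The function $F_1$ contributes $A_n=4k_n^6$ and $B_n=12k_n^2$. The contributions of $F_2$ are real and exponentially small in $n$. So the numbers (\ref{AB}) are all positive if $a=\varepsilon=0$, and also if $a=1$ and $\varepsilon>0$ is small.

In both cases $A_n=O(n^6)$ and $B_n\sim4\pi Rk_n^3$, so (\ref{adm}) and (\ref{st}) hold. Hence $\Psi$ is bounded on the real axis and $\Phi(s)\to0$ as $s\to+\infty$. The difference $F-\Phi$ is even and entire, and it is $O(|s|)$ on $\Gamma_m$ by (\ref{circ}). It is therefore constant, and the limit at $+\infty$ shows that $F=\Phi$. It remains to locate the zeros.

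First take $a=\varepsilon=0$. The weights are
\begin{equation}\label{wts}
p_n=\frac{2\pi R\,(n\pi)^6}{\sinh^2n\pi},\qquad
q_n=\frac{2\pi^2Rn\,(\sinh2n\pi-n\pi)}{\sinh^2n\pi}.
\end{equation}
Put $2k=(1+i)\nu$, so that $s=-\nu^2/2$. Since $F_0(0)=\pi/3$, (\ref{fac}) becomes
\begin{equation}\label{DD}
D(s)D(-s)=\frac{3(\sinh2k-\sin2k)}{8k^3}=\frac{3g(\nu)}{2\nu^3},
\end{equation}
where $g(\nu)=\sin\nu\cosh\nu-\cos\nu\sinh\nu$. Suppose that $\nu\ne0$ and $g(\nu)=0$. Then some nonzero combination $\phi$ of $\sin\nu x$ and $\sinh\nu x$ satisfies
\[
\phi''''=\nu^4\phi,\qquad\phi(0)=\phi''(0)=\phi(1)=\phi'(1)=0.
\]
So $\nu^4\int_0^1|\phi|^2=\int_0^1|\phi''|^2>0$, and $s$ is real. Now $g'=2\sin\nu\sinh\nu$ and $g(j\pi)=(-1)^{j+1}\sinh j\pi$. Hence the positive zeros of $g$ are simple, there is one zero $\nu_j$ in each interval $(j\pi,(j+1)\pi)$ with $j\ge1$, and there are no others. They solve $\tan\nu=\tanh\nu$, so $\nu_j=(j+\frac14)\pi+o(1)$.

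Next take $a=1$ and $\varepsilon>0$ small. Given $0<\zeta<1$, choose $0<\vartheta<\pi/4$ with $\sin2\vartheta=\zeta$, and let $b=1/(1+\tan\vartheta)$. The eigenvalues are zeros of
\[
\tfrac\pi8k(\sinh2k-\sin2k)+\sinh^2k-\sin^2k+\varepsilon\sin^2bk\,\sinh^2bk.
\]
Fix a small $\delta>0$ and let $|k|\to\infty$. For $0\le\arg k\le\vartheta-\delta$ the term with $k\sinh2k$, of size $|k|e^{2\xi}$, dominates the others. For $\vartheta+\delta\le\arg k\le\pi/4$ the last term, of size $e^{2b(\xi+\eta)}$, dominates. So the arguments of the zeros in $0\le\arg k\le\pi/4$ tend to $\vartheta$. The damping ratio is $\sin(2\arg k)$, and it tends to $\zeta$.

Finally keep the weights (\ref{wts}), but change the control weight to a positive $R'\ne R$. The Popov function is now $RF_0+R'-R$. For $\pi/8\le\arg k\le\pi/4$ we have $F_0\to0$, so only finitely many zeros lie there. For $0\le\arg k\le\pi/8$ we have $F_0\sin^2k\sim\pi k/4$. At the large zeros, therefore, $|\sin k|^2\asymp|k|$. So $\eta=\frac12\log|k|+O(1)$ and $2\xi\eta\sim|k|\log|k|$. We have proved the following.

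\begin{theorem}\label{T2}
Let $R>0$.
\begin{enumerate}
\item For the weights (\ref{wts}) every closed loop eigenvalue is real. The eigenvalues are $-\sigma_j=-\nu_j^2/2$, where $\nu_1<\nu_2<\cdots$ are the positive roots of $\tan\nu=\tanh\nu$.
\item For each $0<\zeta<1$ there are weights satisfying (\ref{adm}) for which $|\Re\mu_j|/|\mu_j|\to\zeta$.
\item If the weights (\ref{wts}) are used with any positive control weight $R'\ne R$, then $|\Re\mu_j|\sim\frac12|\mu_j|^{1/2}\log|\mu_j|$. So the constant $\frac12$ in Theorem \ref{T1} cannot be lowered.
\end{enumerate}
\end{theorem}

The first three eigenvalues in (1) are approximately $-7.71$, $-24.98$ and $-52.12$.

\section{The Optimal Feedback}
In this section the weights are (\ref{wts}). They penalize half a derivative of the velocity, so it is not yet clear that states of finite energy have finite cost, or that their optimal trajectories keep finite energy. We prove both and find the feedback.

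From now on $n$ runs over the nonzero integers unless stated otherwise, with $\omega_{-n}=-\omega_n$ and $k_{-n}=k_n$. For $n\ge1$ put $z_{\pm n}=\dot y_n\pm i\omega_ny_n$. Then $\dot z_n=i\omega_nz_n+u$ for all $n$. The energy space $X=(H^2\cap H_0^1)(0,1)\times L^2(0,1)$ has the norm
\[
\|z\|^2=\int_0^1\big(|f_{xx}|^2+|f_t|^2\big)dx=\sum_nk_n^2|z_n|^2.
\]
The optimal trajectory with $u=e^{-\sigma_jt}$ starts at the vector $v^j$ given by $v^j_n=-1/(\sigma_j+i\omega_n)$, and $\|v^j\|\le C$. Let $V$ be the linear span of these vectors.

We compare $D$ with $D_0(s)=\cosh\sqrt{2s}$, whose zeros are also negative. With $k=|\omega|^{1/2}$ we have $|D(i\omega)|\asymp e^k(1+k)^{-3/2}$ by (\ref{DD}), and $|D_0(i\omega)|^2=\frac12(\cosh2k+\cos2k)$. The Poisson formula then gives
\begin{equation}\label{comp}
|D_0(s)/D(s)|\asymp|1+s|^{3/4},\qquad\Re s\ge0.
\end{equation}

An integrable control that drives the $n^{th}$ coordinate from $z_n$ to zero must satisfy $\hat u(i\omega_n)=-z_n$. As in pole placement, we meet these conditions by Lagrange interpolation. Define
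\begin{equation}\label{U}
U_z(s)=-\frac{E(s)}{D(s)}\sum_n\frac{\kappa_nz_n}{s-i\omega_n},\qquad\kappa_n=\frac{D(i\omega_n)}{E'(i\omega_n)}.
\end{equation}
For $n\ge1$ we have $E'(i\omega_n)=(-1)^n\sinh k_n/(2ik_n^3)$, so $|\kappa_n|\asymp k_n^{3/2}$ and
\begin{equation}\label{abs}
\sum_n|\kappa_nz_n/\omega_n|\le C\|z\|.
\end{equation}
Thus for every $z\in X$ the function $U_z$ is meromorphic, it has at most simple poles at the $-\sigma_j$ and no others, and $U_z(i\omega_n)=-z_n$.

We have $|D_0|\le e^{|\xi|+|\eta|}$, and $|D(-s)|\le|D(s)|$ for $\Re s\ge0$. With (\ref{comp}) this gives $|D/E|\le C|s|^{1/4}$ on $\Gamma_m$. So $D/((s+\sigma_j)E)$ tends to zero on these circles and is the sum of its principal parts. This says that
\begin{equation}\label{Uv}
U_{v^j}(s)=\frac1{s+\sigma_j}.
\end{equation}
Hence for $z\in V$ the function $U_z$ is the Laplace transform of the optimal control. Three facts let us pass from $V$ to $X$.

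\emph{The space $V$ is dense.} Let $z\mapsto\sum w_nz_n$ be a bounded functional that vanishes on $V$. Then $\sum|w_n/\omega_n|<\infty$, and $w(s)=\sum w_n/(s-i\omega_n)$ vanishes at each $-\sigma_j$. So $wE/D$ is entire of order at most $\frac12$. It tends to zero on the rays $\arg s=\pm\pi/4$, because $E/D$ is bounded there and $w\to0$. These rays bound two sectors of opening less than $2\pi$. By the Phragm\'en--Lindel\"of and Liouville theorems $wE/D=0$, so every $w_n=0$.

\emph{The energy is equivalent to a norm of the control.} We use the orthogonal kernels of Clark \cite{Cl}. The function $\Theta(s)=D_0(-s)/D_0(s)$ is a Blaschke product in the right half plane and is analytic across the imaginary axis. By (\ref{E}), $1-\Theta=2sE/D_0$, so $\Theta(i\omega_n)=1$. Therefore
\[
\varphi_n(s)=\frac{1-\Theta(s)}{s-i\omega_n}
\]
is the reproducing kernel of $\mathcal H^2\ominus\Theta\mathcal H^2$ at $i\omega_n$, for the measure $d\omega/2\pi$. It vanishes at $i\omega_m$ for $m\ne n$. So the $\varphi_n$ are orthogonal, with $\|\varphi_n\|^2=\varphi_n(i\omega_n)=k_n^{-1}\tanh k_n$. It follows that
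\[
\frac{2sD}{D_0}\,U_z=-\sum_n\kappa_nz_n\varphi_n
\]
has $\mathcal H^2$ norm comparable to $\|z\|$. By (\ref{abs}), $|U_z(s)|\le C\|z\|$ for $|s|\le1$. Together with (\ref{comp}) this shows that $(1+s)^{1/4}U_z\in\mathcal H^2$ and
\begin{equation}\label{norm}
\int_{\mathbb R}(1+|\omega|)^{1/2}|U_z(i\omega)|^2d\omega\asymp\|z\|^2.
\end{equation}
So $U_z$ is the transform of a function $u_z\in H^{1/4}(\mathbb R)$ supported in $[0,\infty)$, whose norm is comparable to $\|z\|$.

Define $T(t)$ on $V$ by $T(t)v^j=e^{-\sigma_jt}v^j$. By (\ref{Uv}), $u_{T(t)z}$ is the translate $u_z(t+\cdot)$ cut off to $[0,\infty)$. Multiplication by the indicator of a half line is bounded on $H^r(\mathbb R)$ for $0\le r<\frac12$, see \cite{St}. Hence $\|T(t)z\|\le C\|z\|$ for all $t\ge0$, and $T(t)$ extends to a bounded strongly continuous semigroup on $X$.

\emph{The cost is bounded by the energy.} Let $z\in V$, let $\Delta_n$ be the disc $|s-i\omega_n|\le k_n$, and let $M_n$ be the maximum of $|U_z|$ on $\Delta_n$. It is attained at a boundary point $s_n$. On $\Delta_n$ we have $|E|\le Ce^{k_n}k_n^{-2}$ and
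\[
|D'/D|\le C\sum_j(n^2+j^2)^{-1}\le C/k_n.
\]
So $|D|\asymp|D(i\omega_n)|$ and $|E/D|\le Ck_n^{-1/2}$ there. Put $a_m=\kappa_mz_mk_m^{-1/2}$, so that $\sum|a_m|^2\asymp\|z\|^2$. Then
\[
k_nM_n\le C\Big|\sum_m\frac{\sqrt{k_nk_m}}{s_n-i\omega_m}\,a_m\Big|.
\]
The diagonal entries of this matrix have modulus $1$. The entries with $nm<0$ are $O(1/(|n|+|m|))$. The other entries are
\[
\frac1{2\pi i(n-m)}+O\Big(\frac1{(n-m)^2}+\frac1{|n|+|m|}\Big),
\]
uniformly in the choice of the $s_n$. Hilbert's inequalities \cite{HLP} say that the matrices $1/(n-m)$, with zero diagonal, and $1/(|n|+|m|)$ are bounded on $\ell^2$. So is the convolution matrix $(n-m)^{-2}$. Hence
\begin{equation}\label{M}
\sum_nk_n^2M_n^2\le C\|z\|^2.
\end{equation}

The coordinates of $T(t)z$ have transforms $Z_n=(U_z+z_n)/(s-i\omega_n)$. We estimate the cost of mode $n\ge1$ by Plancherel's theorem, using $A_n\le C$ and $B_n\le Ck_n^3$. Let $I_n$ be the set of real $\omega$ with $i\omega\in\Delta_n\cup\Delta_{-n}$. It has measure $4k_n$. By the maximum principle $|Z_{\pm n}|\le2(M_n+M_{-n})/k_n$ on both discs, so $I_n$ contributes at most $Ck_n^2(M_n^2+M_{-n}^2)$.

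Outside $I_n$ we separate the two terms of $Z_{\pm n}$. The terms with $z_{\pm n}$ contribute at most $Ck_n^2(|z_n|^2+|z_{-n}|^2)$. The terms with $U_z$, summed over the modes, contribute at most
\[
C\int_{\mathbb R}|U_z(i\omega)|^2\sum_{n\ge1,\ \omega\notin I_n}\frac{A_n+B_n\omega^2}{(\omega^2-\omega_n^2)^2}\,d\omega.
\]
Put $k=|\omega|^{1/2}$. A term of the inner sum with $k/2\le k_n\le2k$ has $|k-k_n|\ge\frac13$ and is at most $Ck/(k-k_n)^2$. The remaining terms add up to $O(1)$. So the inner sum is at most $C(1+|\omega|)^{1/2}$. Now (\ref{norm}) and (\ref{M}) give $J\le C\|z\|^2$.

Thus $z\mapsto(u_z,T(\cdot)z)$ extends from $V$ to a bounded map of $X$ into the Hilbert space of trajectories. Orthogonality to the trajectories from rest survives the limit. So $(u_z,T(\cdot)z)$ is the unique optimal trajectory for every $z\in X$.

Next we expand this trajectory in eigenvectors. Let
\[
c_j(z)=\frac{E(\sigma_j)}{D'(-\sigma_j)}\sum_n\frac{\kappa_nz_n}{\sigma_j+i\omega_n}
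\]
be the residue of $U_z$ at $-\sigma_j$. By (\ref{DD}),
\[
|D'(-\sigma_j)|\,D(\sigma_j)=3\nu_j^{-4}|\sin\nu_j|\sinh\nu_j\ge c.
\]
Both $D(\sigma_j)$ and $E(\sigma_j)$ are $O(e^{\nu_j})$, so (\ref{abs}) gives $|c_j(z)|\le Ce^{2\nu_j}\|z\|$. By (\ref{Uv}) the formula
\begin{equation}\label{ser}
T(t)z=\sum_{j=1}^\infty e^{-\sigma_jt}c_j(z)\,v^j,\qquad t>0,
\end{equation}
holds on $V$. Since $\sigma_j=\nu_j^2/2$, the series converges in operator norm, locally uniformly for $\Re t>0$. So it holds on $X$, and $\|T(t)\|\le Ce^{-\sigma_1t}$.

It also follows that $T(t)$ is compact for $t>0$, so the spectrum of the generator $\mathcal A$ consists of eigenvalues. By (\ref{ser}) and strong continuity the $c_j$ separate the points of $X$, and $c_j(T(t)z)=e^{-\sigma_jt}c_j(z)$. A generalized eigenvector with eigenvalue $\lambda$ is annihilated by each $c_j$ with $-\sigma_j\ne\lambda$. It is therefore a multiple of one of the $v^j$.

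Finally we find the feedback. Let $Lz=U_z(0)$, which is bounded on $X$ by (\ref{abs}). In the original coordinates
\begin{equation}\label{L}
Lz=\sum_{n=1}^\infty\frac4{\sinh n\pi}\Big(\Re D(i\omega_n)\,\dot f_n-\omega_n\Im D(i\omega_n)\,f_n\Big).
\end{equation}
For $z\in V$ we have $Lz=\int_0^\infty u_z\,dt$. By density, every optimal trajectory that starts in $X$ satisfies $\int_0^tu=Lz(0)-Lz(t)$, that is,
\begin{equation}\label{fb}
u(t)=-\frac d{dt}Lz(t).
\end{equation}
This law determines the trajectory. To see this, define a bounded operator on $X$ by $(Gz)_n=(z_n+Lz)/(i\omega_n)$. Then $Gv^j=-v^j/\sigma_j$, so $G=\mathcal A^{-1}$. Suppose that a trajectory from rest is continuous in $X$ and satisfies (\ref{fb}). Integrating its equations shows that $Y(t)=\int_0^tz$ equals $Gz(t)$. So $\dot Y=\mathcal AY$ and $Y(0)=0$, and the trajectory vanishes. We collect these results.

\begin{theorem}\label{T3}
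Let the weights be (\ref{wts}), with control weight $R>0$, and let $D(s)=\prod_j(1+s/\sigma_j)$.
\begin{enumerate}
\item Every initial state $z$ of finite energy has a unique optimal trajectory, and its cost is at most $C\|z\|^2$.
\item This is the only trajectory from $z$ that is continuous in $X$ and obeys the feedback (\ref{L}), (\ref{fb}).
\item The optimal trajectories form a strongly continuous semigroup on $X$, given by (\ref{ser}), with $\|T(t)\|\le Ce^{-\sigma_1t}$.
\item The spectrum of its generator consists of the real, algebraically simple eigenvalues $-\sigma_j$, and the eigenvectors span a dense subspace of $X$.
\end{enumerate}
\end{theorem}

By (\ref{ser}), the optimal displacement $f(x,t)$ at a fixed point $x$ is analytic for $t>0$, and its first nonzero term dominates for large $t$. So each point of the beam either stays at equilibrium or passes through it only finitely often after any positive time.

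\section{Conclusion}
An LQR with modal weights can overdamp every mode of an undamped hinged beam from one end, and the weights, eigenvalues and feedback can all be written down. Any weights satisfying (\ref{adm}) that do this must have the critical average (\ref{critical}). The design is correspondingly sensitive, since changing only the control weight in our example leaves just finitely many real eigenvalues. We have proved well posedness in the energy space only for the weights (\ref{wts}) with control weight $R$. For other weights our results concern the closed loop eigenvalues as defined in Section 2.

\end{document}
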